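# A Soft Symplectic Constraint Enforces Only Volume: Failure of $C^0$ Rigidity for $L^p$ Structure Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned flow of a damped Hamiltonian system can be made conformal symplectic by its architecture, or pushed toward this structure by a penalty on its Jacobian. We determine what the penalty enforces. For $d\ge2$ degrees of freedom and every finite $p$, each diffeomorphism with Jacobian determinant $\lambda^d$ is a locally uniform limit of smooth maps $\Phi$ with $\Phi^*\omega-\lambda\omega\to0$ in $L^p$. For $p\ge d$, no other diffeomorphism is such a limit. Thus the Eliashberg–Gromov rigidity theorem, which holds for $p=\infty$, fails for every finite $p$, and only Liouville's law survives. For $d\ge3$, the mean-square penalty does not even exclude the undamped flow.

## 1 Introduction

The flow of a linearly damped Hamiltonian system multiplies the symplectic form $\omega$ by $\lambda=e^{\gamma t}$. One consequence is Liouville's law, that volume is multiplied by $\lambda^d$. For $d\ge2$ the structure says much more. For example, it forces uncoupled modes to lose phase area at the same rate.

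A learned solution map can be given this structure in two ways. CoSynFlow, introduced by Xu and Yaguchi [1], builds it into the architecture. The usual alternative adds an average of the structure error to the loss of an unconstrained network. In [1] this penalty halves the structure error of a multilayer perceptron without improving its state predictions. An experiment cannot tell whether the fault lies with the optimizer or with the penalty. We ask what the penalty would enforce if it were driven to zero.

One might expect it to enforce everything. By the theorem of Eliashberg and Gromov [5, 6], a diffeomorphism that is a uniform limit of symplectic maps is symplectic. This remains true when the structure error only tends to zero uniformly [7]. A training loss, however, is an integral, and we show that this changes the answer.

Two difficulties arise. First, symplectic maps are known to be flexible outside small exceptional sets, but we need control at every point. Second, an interpolation across a thin exceptional set normally has a large structure error, which a large exponent $p$ detects. We construct a map with the required positions outside a Lagrangian polyhedron. We then fill in a neighbourhood of the polyhedron by a map that almost annihilates $\omega$, so the error there is of order one on a set of small volume.

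Our contributions are the following.

- **Failure of rigidity.** For every finite $p$, all diffeomorphisms obeying Liouville's law are uniform limits of maps with vanishing $L^p$ structure error.
- **Exact classification.** For $d\le p<\infty$, Liouville's law is also necessary. This includes the mean-square penalty in the dimension $d=2$ of the experiments in [1].
- **Loss of the dissipation rate.** For $p<d-\frac12$, the penalty also admits flows with too little dissipation, or none.

## 2 Related Work

**Exactly Structured Networks.** SympNets and SympFlow are symplectic by construction [3, 4]. CoSynFlow and CSympNet-ID are their conformal counterparts [1, 2]. Their approximation theorems show that the exact constraint loses no admissible flow. We study which inadmissible flows a soft constraint lets in.

**Rigidity with Errors.** The closest rigidity result is Müller's theorem for uniformly small structure errors [7]. If uniform convergence is weakened to convergence in measure, symplectic maps approximate volume-preserving ones [10, 11]. For the $L^p$ norm of the Poisson bracket, flexibility is known under $L^q$ convergence [8], and rigidity under uniform convergence on surfaces [9]. We keep uniform convergence and weaken only the norm of the structure error.

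**Lagrangian Skeleta.** Biran described the complement of a Lagrangian skeleton as a disc bundle [12], and such complements can be squeezed [13]. Opshtein and Schlenk embed them by lifting area-preserving maps of the base surface [14]. We borrow this idea. The additional steps here are the uniform control of positions and the extension across the skeleton. For these we adapt the stabilization of surfaces by handles [15], Nash's twist [16] in its symplectic form [6], and Allcock's isotropic homotopies [17].

## 3 Preliminaries and Problem Setting

### 3.1 Structure Error

We write positions and momenta as $x,y\in\mathbb R^d$, keeping $p$ for an exponent, and set $\omega=\sum dx_i\wedge dy_i$. For $\lambda>0$, the structure error of $\Phi$ is $\Phi^*\omega-\lambda\omega$. Its matrix is $D\Phi^\top J\,D\Phi-\lambda J$. Up to a constant, its pointwise norm is the metric $\mathcal E_\omega$ of [1].

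### 3.2 Limits of Softly Constrained Models

Let $1\le p\le\infty$. A continuous map $F:\mathbb R^{2d}\to\mathbb R^{2d}$ is **$(\lambda,p)$-attainable** if, for every closed ball $B$ and every $\varepsilon>0$, some smooth map $\Phi$ satisfies
$$\sup_B|\Phi-F|<\varepsilon,\qquad \|\Phi^*\omega-\lambda\omega\|_{L^p(B)}<\varepsilon .$$
Like an unconstrained network, $\Phi$ need not be invertible. For $p<\infty$ it suffices to find a Lipschitz $\Phi$, by mollification. Composing with $(x,y)\mapsto(x,y/\lambda)$ reduces every question to $\lambda=1$.

A map $g$ is *isotropic* if $g^*\omega=0$. We often use that a Lipschitz function has zero differential almost everywhere on each level set. In particular, Lipschitz maps into a Lagrangian polyhedron are isotropic.

## 4 Methodology: Cutting along a Lagrangian Skeleton

The construction takes place in $\mathbb R^4=\mathbb R^2\times\mathbb R^2$. Higher dimensions follow by composition.

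### 4.1 The Skeleton and the Disc Bundle

Let $\Gamma\subset\mathbb R^2$ be the union of the sides of the unit lattice squares $S_i$. Write the points of a square with centre $c_i$ as $c_i+\sqrt{1-s}\,b(\theta)$, with $s\in[0,1]$ and $\theta\in\mathbb R/\mathbb Z$. Here $b$ runs clockwise at constant speed around $[-\frac12,\frac12]^2$, starting at $(\frac12,0)$. Then $dx\wedge dy=ds\wedge d\theta$.

A *cell* $S_i\times S_j$ has coordinates $(s_1,\theta_1,s_2,\theta_2)$. Put
$$s=\max(s_1,s_2),\quad \theta=\theta_1+\theta_2,\quad v=\frac{s_1-s_2}{s},\quad
\varphi=\begin{cases}\theta_1,&v<0,\\-\theta_2,&v>0.\end{cases}$$
On either side of $v=0$ we have $s_1d\theta_1+s_2d\theta_2=s(d\theta+v\,d\varphi)$, so
$$\omega=ds\wedge d\theta+d(sv)\wedge d\varphi .\tag{1}$$
The set $\Delta_{ij}=\{s_1=s_2,\ \theta=0\}$ is the graph of a reflection, hence a flat Lagrangian square. The *skeleton* is
$$\Lambda=(\Gamma\times\Gamma)\cup\bigcup_{i,j}\Delta_{ij}.$$
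The form $\nu=x_1dy_1+x_2dy_2$ has integer periods on $\Lambda$. So there is a piecewise linear $\tau:\Lambda\to\mathbb R/\mathbb Z$ with $d\tau=-\nu$. On each torus $\partial S_i\times\partial S_j$, the difference $\tau-\theta$ lifts to a real function.

For each cell take an annulus $A_{ij}=[-1,1]\times\mathbb R/\mathbb Z$ with coordinates $(v,\varphi)$. Identify its circle $v=1$ with $\partial S_j$ by $\theta_2=-\varphi$, and glue $A_{ij}$ to $A_{ij'}$ along common sides. Identify $v=-1$ with $\partial S_i$ by $\theta_1=\varphi$, and glue $A_{ij}$ to $A_{i'j}$ likewise. This gives a surface $\Sigma$ with area form $\Omega=dv\wedge d\varphi$. At the vertices, which have cone angle $4\pi$, we use the area-preserving polar chart $(\rho,\psi)\mapsto(\sqrt2\rho,\psi/2)$. Then $\Sigma$ and $\Omega$ are smooth.

The *position map* $u:\Sigma\to\mathbb R^4$ sends $(v,\varphi)\in A_{ij}$ to the point of the cell with these coordinates and $s=1$. Thus $\Sigma$ consists of the planes $\{c_i\}\times\mathbb R^2$ and $\mathbb R^2\times\{c_j\}$, joined by one tube at each crossing.

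Let $Y\to\Sigma$ be the circle bundle with fibre coordinate $\theta$ over each annulus, glued by matching $\theta+\varphi$ along $v=1$ and $\theta-\varphi$ along $v=-1$. The form $\alpha=d\theta+v\,d\varphi$ is a locally bounded connection with curvature $\Omega$. Let $E$ be $[0,1]\times Y$ with the circles collapsed at $s=1$. The form $\omega_E=d(s\alpha)$ is again given by (1). We identify $Y$ with $\{s=0\}\subset E$.

### 4.2 Transfer Maps

The spaces $\mathbb R^4$ and $E$ have the same coordinates, except that $\varphi$ jumps at $v=0$ in $\mathbb R^4$. We absorb the jump by flattening the coordinates. Fix a small $r>0$ and choose:

- a smooth $\hat s(s)$, equal to $0$ for $s\le r$ and to $1$ for $s\ge1-r$;
- a smooth odd $\hat v(v)$, equal to $0$ for $|v|\le r$, with $\hat v(1)=1$.

Off these plateaus the derivatives lie in $(0,2]$. As $r\to0$, they tend to $1$ at every $s\in(0,1)$ and every $v\ne0$. Also put
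$$\hat\theta=\theta-\chi(v)e(\theta),\qquad \chi(v)=\min(1,2-2|v|),$$
where $e$ is odd, periodic, and equal to $\max(0,\min(\theta,2r-\theta))$ on $[0,\frac12]$. On either space define
$$\omega_r=d\hat s\wedge d\hat\theta+d(\hat s\hat v)\wedge d\varphi .$$
We write $|\theta|$ for the distance from $\theta$ to $0$, and $\theta^\circ\in[0,1)$ for its representative.

**The map $\pi_0:\mathbb R^4\setminus\Lambda\to E$.** Put $w=\frac12\min(r,|\theta|,1-s)$. Let $k=0$ for $v\le-w$, let $k=1$ for $v\ge w$, and let $k=(v+w)/(2w)$ in between. Send a point to
$$(\hat s,\ \hat\theta,\ \hat v,\ \varphi=\theta_1-k\theta^\circ).$$
On the open set $O$ where $|v|<r$ and either $|\theta|<r$ or $s>1-r$, the image lies in the Lagrangian annulus $\{\theta=v=0\}$. Within this annulus, multiply the first coordinate by a Lipschitz cutoff that vanishes near $\Delta_{ij}\cap\{s\ge r\}$ and equals $1$ outside $O$. The result is $\pi_0$.

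**The map $\pi_1:E\to\mathbb R^4$.** Define $k$ as above with $w=r$. Outside the box $\{|v|<r,\ |\theta|<r\}$, send a point to the point of the cell with coordinates $\hat s,\hat\theta,\hat v$ and
$$\theta_1=\varphi+k\,\big(\theta^\circ-\chi(v)e(\theta)\big).$$
The sides of the box go into the convex set $\Delta_{ij}$. Extend over the box by a Lipschitz map into $\Delta_{ij}$, equal to the centre of the cell for $s\ge1-r$.

The map $\pi_1$ is Lipschitz, because square roots of smooth nonnegative functions are locally Lipschitz. For $s\ge1-r$ it depends only on the point of $\Sigma$. Both maps respect the cells and the gluings, and the formulas give three properties.

- **(P1)** $\pi_0^*\omega_E=\omega_r$ and $\pi_1^*\omega=\omega_r$. Indeed, $k$ varies only where $\hat v=0$. On $O$ and on the box, both sides vanish.
- **(P2)** $\pi_0(U\setminus\Lambda)\subset Y$ for a neighbourhood $U$ of $\Lambda$, and $\pi_1(Y)\subset\Lambda$.
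- **(P3)** Over the open dense set $\{0<s<1,\ 0<|v|<1,\ \theta\ne0\}$ of its target, each map is an orientation-preserving homeomorphism.

### 4.3 The Approximating Map

The function $\tau\circ\pi_1$ on $Y$ has degree one on each fibre. Its homotopy class does not depend on $r$, since the formulas vary continuously and the extensions take values in convex sets. Choose a trivialization $Y\cong\Sigma\times\mathbb R/\mathbb Z$ whose fibre coordinate $\vartheta$ lies in this class. Then $\alpha=d\vartheta+a$ with $da=\Omega$. After adding a locally Lipschitz function on $\Sigma$ to $\vartheta$, we may take $a$ smooth.

A diffeomorphism $h$ of $\Sigma$ with $h^*a-a=d\kappa$ lifts to the map $\tilde h(s,\xi,\vartheta)=(s,h(\xi),\vartheta-\kappa(\xi))$, which preserves $\omega_E$. Outside the skeleton we use
$$\Phi_0=\pi_1\circ\tilde h\circ\pi_0,\tag{2}$$
with width $r$ in $\pi_0$ and a much smaller width $r'$ in $\pi_1$. It remains to choose $h$ and to repair $\Phi_0$ near $\Lambda$.

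## 5 Theoretical Guarantees

Theorem 1 identifies the limits of softly constrained models. Theorem 2 shows that small exponents enforce even less. The appendix contains the complete proofs.

**Theorem 1 (Only volume survives).** *Let $d\ge2$, let $\lambda>0$, and let $F$ be a smooth diffeomorphism of $\mathbb R^{2d}$.*

*(a) If $\det DF\equiv\lambda^d$, then $F$ is $(\lambda,p)$-attainable for every $p<\infty$.*

*(b) If $F$ is $(\lambda,p)$-attainable for some $p\ge d$, then $\det DF\equiv\lambda^d$.*

*(c) $F$ is $(\lambda,\infty)$-attainable if and only if $F^*\omega=\lambda\omega$.*

Part (a) is the main result. Part (b) is a degree argument, and part (c) is the known rigidity theorem [5, 6, 7].

**Corollary 1 (Flows admitted by the penalty).** *Let $d\ge2$, and let $\phi^t$ be the flow of any complete smooth vector field on $\mathbb R^{2d}$ with constant divergence $d\cdot\gamma$. For every ball $B$, all $T,\varepsilon>0$ and every $p<\infty$, there is a tanh network $\Phi^t(z)$ with one hidden layer such that*
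$$\sup_{[0,T]\times B}|\Phi^t(z)-\phi^t(z)|<\varepsilon,\qquad
\int_0^T\!\!\int_B\big|(\Phi^t)^*\omega-e^{\gamma t}\omega\big|^p\,dz\,dt<\varepsilon .$$

For example, take two harmonic oscillators with friction terms $3\gamma y_1$ and $-\gamma y_2$, where $\gamma<0$. The second oscillator gains energy. A network can reproduce this flow with an arbitrarily small penalty. By part (c), exactly conformal symplectic models stay a positive distance from it.

*Proof sketch.* In a cube of side $n$, the surface $\Sigma$ has about $n^2$ sheets but about $n^4$ handles. Moving the sheets along a prescribed map uses only $O(n^2)$ handles. The remaining handles can be redistributed because the map preserves volume. This gives $h$. The boundary of a neighbourhood of $\Lambda$ is then sent into $\Lambda$. We extend this boundary map through a three-dimensional complex, which Nash twists make almost isotropic.

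**Theorem 2 (Loss of the dissipation rate).** *Let $d\ge2$ and $1\le p<d-\frac12$. Every smooth diffeomorphism of $\mathbb R^{2d}$ with constant Jacobian determinant at least $\lambda^d$ is $(\lambda,p)$-attainable. In particular, for $d\ge3$, $p=2$ and $\gamma<0$, the conclusion of Corollary 1 also holds for complete undamped Hamiltonian flows.*

*Proof sketch.* Inflating a tube of radius $r$ to a fixed volume adds $O(r^{2d-1-2p})$ to the penalty. Theorem 1 then moves the extra volume into place.

The approximating maps necessarily have large derivatives. Suppose that $\Phi_k=(X_k,Y_k)\to F$ uniformly and that $D\Phi_k$ is bounded in $L^1$. Then $X_k\cdot dY_k$ converges as a distribution, and so $\Phi_k^*\omega\to F^*\omega$. A soft constraint therefore does enforce the full structure when it is combined with a separate bound on the Jacobian.

## 6 Conclusion

An averaged structure error and an exact constraint enforce different geometries. For $d\le p<\infty$, the diffeomorphisms obtained as limits under the penalty are exactly those obeying Liouville's law. Under the exact constraint they are conformal symplectic.

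The results concern what a small penalty certifies. They do not say that training finds the maps constructed here. We also leave open the full classification for $p<d$, and whether the approximating maps in Theorem 1(a) can be chosen invertible.

## A Proofs

In A.1 and A.3, $f_1$ is a volume-preserving diffeomorphism of $\mathbb R^4$ such that $f_1-\mathrm{id}$ is $\mathbb Z^4$-periodic. For integers $m,n$ we put $f(z)=mn\,f_1(z/(mn))$. Constants $C$ depend only on $f_1$. Constants in $O(\cdot)$ may also depend on $m$.

### A.1 Moving the Surface

**Proposition 1.** *If $m$ is large and $n\ge n_0(m)$, there is a diffeomorphism $h$ of $\Sigma$ such that $h^*a-a$ is exact and $|u\circ h-f\circ u|\le Cn$.*

**Proof.** Until the last step we work modulo $mn\mathbb Z^4$, so $\Sigma$ is closed and $u$ maps to a torus. Divide the torus into $m^4$ cubes $Q$ of side $n$.

Let $S$ be the disjoint union of the planes of Section 4.1, now 2-tori. Let $\mathcal G\subset S$ be the graph along which they cross the walls of the cubes. Each $Q$ contains $2n^2$ squares of $S$, and in $\Sigma$ these are joined by $n^4$ tubes. Thus $\mathcal G$ cuts $\Sigma$ into connected pieces $\Sigma_Q$ of genus $(n^2-1)^2$ and area $2n^4$.

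All surfaces below are oriented and carry a position map to the torus. A set is *small* if its positions have diameter at most $Cn$. An *equivalence* is an orientation-preserving diffeomorphism that changes positions by at most $Cn$. We construct a surface $H$ with area-preserving equivalences to both $(\Sigma,u)$ and $(\Sigma,f^{-1}\circ u)$.

*Common stabilization.* The surface $S$ is equivalent to $n^2$ copies of a surface $S'$ that has one square of each family in each cube. Map $S'\times[0,1]$ to the torus by the linear homotopy from $u$ to $f^{-1}\circ u$. Triangulate it so that all simplices are small. By scaling, the triangulation can be chosen independently of $n$.

Attach a collar at the top. Consider the inner boundary of a regular neighbourhood of the union of the bottom and the 1-skeleton. Seen from below, it is $S'$ with small spheres around vertices and small tubes along edges. Seen from above, it is $S'$ with small spheres inside tetrahedra and small tubes through triangles.

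Let $H$ consist of $n^2$ copies of this surface. Up to equivalence, $H$ is obtained from each of $(S,u)$ and $(S,f^{-1}\circ u)$ by adding $O(n^2)$ small spheres and tubes.

Let $\Sigma_0$ be $S$ with $2n^2-1$ tubes in each cube, joining its squares into a connected piece of genus zero. Add these tubes to $H$, using its first description. Also join each sphere of that description to $S$ by a small tube. A sphere attached by one tube can be absorbed by an equivalence. Hence $H$ is now equivalent to $(\Sigma_0,u)$ with $O(n^2)$ small tubes.

This remains true after adding $O(n^2)$ further small tubes, since their feet can be slid off earlier tubes. We may therefore do the same for the second description. Then $H$ is also equivalent to $(\Sigma_0,f^{-1}\circ u)$ with $O(n^2)$ small tubes.

*Two decompositions.* Let $\mu_{QQ'}$ be the average of $n^{-4}\operatorname{vol}(f(Q)\cap Q'')$ over the $3^4$ cubes $Q''$ that meet the closed cube $Q'$. This matrix does not depend on $n$. It is doubly stochastic because $f$ preserves volume.

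Call $(Q,Q')$ *admissible* if $\mu_{QQ'}>0$. The admissible pairs form a connected bipartite graph, since adjacent columns share a row. For each admissible pair, mark a tiny disc $D_{QQ'}\subset H$ positioned within $Cn$ of $Q$, and hence of $f^{-1}(Q')$. Take these discs disjoint.

Any finite family of disjoint small discs in $\Sigma_0$ can be moved by an equivalence into prescribed pieces within distance $Cn$. To see this, first shrink the discs off $\mathcal G$. Those destined for $Q$ lie in a small connected union $V_Q$ of pieces. They can be moved by a diffeomorphism supported in $V_Q$ that fixes the other discs. Colour the cubes with $C$ colours so that the sets $V_Q$ of one colour are disjoint, and treat one colour at a time.

Apply this in the first description, after sliding the marked discs off the tubes. Move both feet of each tube into one piece, and move $D_{QQ'}$ into the piece $Q$. A copy of $\mathcal G$ now cuts $H$ into connected pieces $H_Q\supset D_{QQ'}$. They have genus $O(n^2)$, lie within $Cn$ of $Q$, and are glued in the same pattern as the $\Sigma_Q$.

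The second description gives pieces $H'_{Q'}\supset D_{QQ'}$ near $f^{-1}(Q')$ in the same way. The two decompositions have the same sum of genera, by the Euler characteristic.

*Balancing genus and area.* Suppose that row and column sums are prescribed, with equal totals, and that each is $M+O(n^2)$ for one number $M\ge n^4/2$. For large $n$ they are realized by a matrix that is positive on admissible pairs and zero elsewhere. Indeed, round $M\mu$ to integers and correct the $O(n^2)$ discrepancies along a spanning tree. If the sums are integers, so are the entries.

Use this first to insert handles in the discs $D_{QQ'}$, so that every $H_Q$ and every $H'_{Q'}$ has genus $(n^2-1)^2$. Next choose an area form with total area at most $1$ outside these regions. Use the same fact to choose their areas so that every $H_Q$ and every $H'_{Q'}$ has area $2n^4$.

By the classification of surfaces, some diffeomorphism $H\to\Sigma$ takes each $H_Q$ to $\Sigma_Q$. The two area forms have equal integrals on each piece, so their difference has a primitive that vanishes along $\mathcal G$. Moser's isotopy [20] then preserves the pieces and makes the diffeomorphism area-preserving. The same holds for the second decomposition.

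Composing one map with the inverse of the other gives an area-preserving $h_0$ with $\operatorname{dist}(u\circ h_0,f\circ u)\le Cn$. For large $m$, the maps $u\circ h_0$ and $f\circ u$ are homotopic along short geodesics. Hence $h_0$ lifts to the noncompact surface $\Sigma$ with the same estimate.

*Exactness.* The form $h_0^*a-a$ is closed. Its class is Poincaré dual to a locally finite real 1-cycle. The adjacency graph of the annuli is the grid $\mathbb Z^4$, in which every locally finite cycle is a locally finite sum of unit squares. Our cycle is therefore homologous to a real combination of core circles of annuli and of loops through four annuli, one for each unit square.

Thus $h_0^*a-a$ is cohomologous to a sum of closed forms $\eta_l$ supported near these loops. The supports have diameter at most $C$ and split into $C$ families of disjoint sets. Let $g_l$ be the time-one map of the field $X_l$ with $\iota_{X_l}\Omega=-\eta_l$. Then $g_l^*a-a$ is cohomologous to $-\eta_l$.

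Compose the $g_l$ one family at a time. The resulting map $g$ is isotopic to the identity and changes positions by at most $C$. The classes add, so $h=h_0\circ g$ has both required properties. ∎

### A.2 Almost Isotropic Fillings

**Lemma 1.** *A piecewise smooth loop $c$ in $\mathbb R^4$ with $\oint_c\nu=0$ bounds a piecewise smooth isotropic disc of diameter at most $C\operatorname{diam}c$.*

**Proof.** Translate so that $c=(c_1,c_2)$ is based at $0$. The isotropic square $(t,t')\mapsto(c_1(t),c_2(t'))$ deforms $c$ to the concatenation of $(c_1,0)$ and $(0,c_2)$.

Apply the same deformation to $(\overline{c_2},c_2)$, which contracts within a Lagrangian plane. It shows that $(0,c_2)$ is isotropically homotopic to the reverse of $(\overline{c_2},0)$. We may therefore assume $c=(x(t),y(t),0,0)$.

The function $Z(t)=\int_0^ty\,dx$ is periodic. Let $\rho$ decrease from $1$ to $0$ on $[0,1]$, with $\rho'=0$ at both ends. The map
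$$(t,t')\mapsto\big(x(t),\ \rho(t')y(t),\ t',\ \rho'(t')Z(t)\big)$$
pulls $y_1dx_1+y_2dx_2$ back to $d(\rho Z)$, so it is isotropic. It ends at a loop in a line, which we contract within that line.

To keep the second component small, compose it with the area-preserving immersion
$$(x_2,y_2)\mapsto\sqrt{2(M-y_2)/N}\,e^{iNx_2}-\sqrt{2M/N},$$
where $M>\max|\rho'Z|$ and $N$ is large. ∎

**Lemma 2.** *Let $g$ be a smooth map from a 3-manifold without boundary to $\mathbb R^4$, and let $\beta$ be a smooth compactly supported 1-form. Suppose that $\sigma_t=g^*\omega+t\,d\beta$ has no zero on $\operatorname{supp}\beta$ for $t\in[0,1]$. Then there are smooth maps $G$, equal to $g$ outside a compact set, for which $G-g$ and $G^*\omega-\sigma_1$ are uniformly as small as we wish.*

**Proof.** Call a 2-form *reachable* if it can replace $\sigma_1$ in the conclusion.

*One twist.* Let $\sigma$ be reachable. Let $V$ be a coordinate ball, with coordinates $w_1,w_2,w_3$, such that $\sigma\wedge dw_3\ne0$ on $\overline V$. We claim that $\sigma+d(P\,dw_3)$ is reachable for every $P\in C_c^\infty(V)$. Such a change preserves $\sigma\wedge dw_3$, and $P$ is a difference of squares in $C_c^\infty(V)$. So we may assume $P=\pm A^2/2$.

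Take $G_0$ close to $g$ with $G_0^*\omega$ close to $\sigma$. The vectors $\partial_1G_0,\partial_2G_0$ span a symplectic plane $\Pi$. Choose a smooth frame $e_1,e_2$ of its $\omega$-orthogonal complement with $\omega(e_1,e_2)=1$. Put
$$\xi(w,t)=A\,(e_1\cos t\pm e_2\sin t),\qquad G=G_0+N^{-1/2}\xi(w,Nw_3)+N^{-1}\eta(w,Nw_3),$$
where $\eta$ is periodic in $t$ and is chosen below.

The $(1,2)$ component of the pullback changes by $O(N^{-1/2})$. For $i=1,2$, the term of order $N^{1/2}$ in the $(i,3)$ component vanishes by orthogonality. This component therefore changes by
$$\omega(\partial_i\xi,\partial_t\xi)+\omega(\partial_iG_0,\partial_t\eta)+O(N^{-1/2}).$$
By integration by parts, the mean over $t$ of the first term equals the mean of $\frac12\partial_i\,\omega(\xi,\partial_t\xi)$, which is $\partial_iP$. Since $\Pi$ is symplectic, there is a periodic $\Pi$-valued $\eta$, supported in $\operatorname{supp}A$, that cancels the two parts of mean zero. Letting $N\to\infty$ proves the claim.

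*Following the path.* Fix $t_0$. Cover $\operatorname{supp}\beta$ by finitely many coordinate balls on whose closures $\sigma_{t_0}\wedge dw_i\ne0$ for all three coordinates. By a partition of unity, $\beta$ is a finite sum of terms $P\,dw_i$ in these balls.

For $t,t'$ near $t_0$, add the terms of $(t'-t)\beta$ one at a time. All intermediate forms satisfy the hypothesis of the claim. Thus reachability of $\sigma_t$ is locally constant in $t$, and it holds at $t=0$. ∎

**Lemma 3.** *Let $c:S^2\to\mathbb R^4$ be piecewise smooth and isotropic, with values in a ball of radius $R$. For $p<\infty$, it has Lipschitz extensions $G$ to the 3-ball, with values in the concentric ball of radius $2R$, for which $\|G^*\omega\|_{L^p}$ is arbitrarily small.*

**Proof.** Precompose $c$ with a map that preserves the triangles and smoothly collapses neighbourhoods of their vertices and edges. This makes $c$ smooth, and the connecting homotopy is isotropic.

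Centre the ball at $0$ and put $\nu_0=\frac12\omega(z,dz)$. Then $c^*\nu_0=d\zeta$ for a smooth function $\zeta$. By Sard's theorem, its critical values form a compact null set. Choose a smooth $\psi:\mathbb R\to\mathbb R$ with $0\le\psi'\le1-\delta$ for some $\delta>0$, and with $\psi'=0$ near this set. Choose a cutoff $k\in C_c^\infty(0,1)$ with values in $[0,1]$. By dominated convergence, we can make
$$(1-k(\rho)\psi'(\zeta))\,d\zeta\tag{3}$$
arbitrarily small in $L^p(S^2\times[0,1])$.

Let $\tilde c$ be a $C^1$-small perturbation of $c$, and put $b=\tilde c^*\nu_0$. The forms $b$ and $db$ vanish together only where $\tilde c,\partial_1\tilde c,\partial_2\tilde c$ lie in a common Lagrangian plane. Such triples form an algebraic set of dimension $3+6=9$ in $\mathbb R^{12}$. By jet transversality we may assume that $b$ and $db$ have no common zero.

On $S^2\times(0,1)$ put $g=\rho\,\tilde c$ and $\beta=2\rho\,k(\rho)\,\psi(\zeta)\,d\rho$. Then
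$$g^*\omega+t\,d\beta=2\rho\,d\rho\wedge\big(b-tk\psi'(\zeta)\,d\zeta\big)+\rho^2db .$$
Where $\psi'(\zeta)=0$, this is nonzero by the choice of $\tilde c$. Elsewhere $|d\zeta|$ is bounded below and $1-tk\psi'\ge\delta$. So the first term is nonzero there once $\tilde c$ is close enough to $c$.

Lemma 2 therefore applies. The form at $t=1$ is small in $L^p$, because (3), $b-d\zeta$ and $db$ are small. Place the resulting map on a fixed spherical shell. Extend it by $0$ inside, and by the linear homotopy from $\tilde c$ to $c$ on an outer shell. On that shell the pullback is $O(\|\tilde c-c\|_{C^1})$. ∎

### A.3 The Four-Dimensional Case

**Proposition 2.** *The map $f_1$ is $(1,p)$-attainable for every $p<\infty$.*

**Proof.** Fix $r$, then $m$ and $n$, and take $h$ from Proposition 1. On any given ball we construct a Lipschitz map $\Phi$ with
$$|\Phi-f|\le Cn,\qquad \|\Phi^*\omega-\omega_r\|_{L^p}\ \text{arbitrarily small}.\tag{4}$$

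*Why (4) suffices.* Expanding gives
$$\omega_r=\hat s'(1-\chi e')\,ds\wedge d\theta-\hat s'\chi'e\,ds\wedge dv+\hat s'\hat v\,ds\wedge d\varphi+\hat s\hat v'\,dv\wedge d\varphi .\tag{5}$$
This is bounded on $\mathbb R^4$ uniformly in $r$. By symmetry, consider $v>0$, so that $s=s_1>s_2$.

The forms $ds_i\wedge d\theta_i$ are bounded. So is $ds_1\wedge d\theta_2$, because $|ds_1|\le C\sqrt{1-s_1}$ and $|d\theta_2|\le C/\sqrt{1-s_2}$. Together with $\hat s\le2s$ and $s\,dv=(1-v)ds_1-ds_2$, this bounds the first, third and fourth terms. In the second, $|e|\le r$, and $|dv|\le C/r$ wherever $\hat s'\ne0$.

As $r\to0$, the periodic form $\omega_r$ tends to $\omega$ almost everywhere, hence in $L^p$ on a cell. By (4), the rescaled map $\Phi(mnz)/(mn)$ is within $C/m$ of $f_1$, and its $L^p$ structure error is small when $r$ is small.

*The map outside the skeleton.* The map $\Phi_0$ of (2) is locally Lipschitz on $\mathbb R^4\setminus\Lambda$ and satisfies $|\Phi_0-f|\le Cn$. By (P2) it sends $U\setminus\Lambda$ into $\Lambda$. There both $\Phi_0^*\omega$ and $\omega_r$ vanish.

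Put $\Psi=\tilde h\circ\pi_0$. Then $\Phi_0^*\omega$ is the pullback by $\Psi$ of (5) with width $r'$. The pullbacks of the four basic 2-forms in (5) are locally bounded outside $U$. Their coefficients are bounded, and as $r'\to0$ they converge to those of (1). The only exceptions are on the level sets $s\in\{0,1\}$, $\theta=0$ and $v=0$, where the differential concerned pulls back to zero almost everywhere. Hence
$$\Phi_0^*\omega\to\Psi^*\omega_E=\omega_r\quad\text{in }L^p_{\rm loc}.$$
Fix $r'$ small. It remains to replace $\Phi_0$, on a periodic closed regular neighbourhood $N\subset U$ of $\Lambda$, by an almost isotropic map.

*Extending the boundary data.* We claim that $\tau\circ\Phi_0:\partial N\to\mathbb R/\mathbb Z$ extends over $N$. By general position, $H_1(N\setminus\Lambda)\to H_1(N)$ is onto, and its kernel is generated by meridians of the 2-cells of $\Lambda$. So we need winding number zero on each meridian. Since $\tilde h$ preserves the class of $\vartheta$, it suffices to check this for $\pi_1\circ\pi_0$.

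A meridian of $\Delta_{ij}$ is sent into $\Delta_{ij}$, which is contractible. For a 2-cell in $\Gamma\times\Gamma$, take a tiny meridian at a point $z_0$ where $|\theta|>4r$ in the four adjacent cells. It consists of four arcs. Each is sent to a path in $\partial S_i\times\partial S_j$ with endpoints near $z_0$, along which $\theta$ is almost constant. As $\tau-\theta$ has a real lift on this torus, the increment of $\tau$ along each path is almost zero. The winding number is an integer, so it vanishes. This proves the claim.

Moreover, each cell contains a loop in $N$ of winding number one. Take $s_1$ small and constant, fix the second component on $\Gamma$, and let $\theta_1$ vary. The map $\pi_0$ sends this loop to a fibre of $Y$.

Put $W=\mathbb R^4\times\mathbb R/\mathbb Z$. Extend $(\Phi_0,\tau\circ\Phi_0)$ from $\partial N$ to a continuous map $\Theta:N\to W$ whose first component is within $Cn$ of $f$.

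This first component has degree zero over $\mathbb R^4\setminus\Lambda$. Indeed, together with $\Phi_0$ outside $N$, it forms a map at bounded distance from the identity, which has degree one. By (P3), the part outside $N$ already contributes one at a generic point.

*Reduction to three dimensions.* Triangulate $W$ so that the graph $L$ of $\tau$ and all products of a cell with the circle are subcomplexes. Let $K$ be the 3-skeleton. Note that $\Theta(\partial N)\subset L$ and $\dim L=2$. We change $\Theta$ in the interior of $N$ so that it takes values in $K$, moving its first component by at most $Cn$.

By cellular approximation and transversality, we may assume that $\Theta$ maps into the 4-skeleton. We may also assume that the preimage of the open 4-simplices is a locally finite family of open balls with disjoint closures, each mapped homeomorphically onto its simplex. These balls have diameter at most $Cn$, since $f^{-1}$ is Lipschitz with constant $C$.

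Counting the balls with signs gives a locally finite 4-cycle. Its class in $H_4^{\rm lf}(W)\cong\mathbb Z$ is the degree just computed. The cycle is therefore the boundary of a locally finite integral 5-chain.

For each 5-simplex $\sigma$ of this chain, counted with multiplicity, choose a new tiny ball in $N$ whose image is within $Cn$ of $\sigma$. On that ball, take the connected sum of $\Theta$ with $\mp\partial\sigma$ along a short path in $K$. Every 4-simplex now has signed count zero.

Pair the balls of opposite signs over each 4-simplex $\sigma$. Join each pair by an arc in $N$ of diameter at most $Cn$, avoiding the other balls and arcs. This is possible because $\Lambda$ meets every cube made of cells in a connected set, and the balls can be bypassed along their boundaries.

The pair and a thin tube around the arc form a 4-ball $D$. Let $V$ be the part of $K$ over a cube of side $Cn$ that contains the projection of $\Theta(D)$. Then $\Theta|_{\partial D}$ represents
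$$[\partial\sigma]-g\cdot[\partial\sigma]\in\pi_3(V),$$
where $g\in\pi_1(V)=\mathbb Z$ is determined by the arc. By inserting the loops of winding number one, we choose the arcs so that $g=0$. The class then vanishes, and we redefine $\Theta$ on $D$ with values in $V$. The balls $D$ are disjoint, so the position estimate is preserved. Now $\Theta(N)\subset K$.

*An almost isotropic map on $K$.* On any finite subcomplex of $K$ we construct a Lipschitz map $G$ to $\mathbb R^4$ within distance $C$ of the projection. Let $G$ be the projection on $L$ and on all vertices.

On each remaining edge, use the projected segment together with a small circle, traversed as often as needed. Choose the circle so that $\int G^*\nu$ is minus the increment of the $\mathbb R/\mathbb Z$ coordinate along the edge. Edges of $L$ already satisfy this, since $d\tau=-\nu$.

The boundary of every triangle now has $\oint G^*\nu=0$. Lemma 1 extends $G$ isotropically over the triangles outside $L$. Lemma 3 extends it over the tetrahedra, with $\|G^*\omega\|_{L^p}$ as small as we wish.

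*Gluing.* Take a slightly larger regular neighbourhood $N'\subset U$, and put $\Theta=(\Phi_0,\tau\circ\Phi_0)$ on $N'\setminus N$. Let $\Theta'$ be a simplicial approximation of $\Theta$ on a compact part of $N'$ covering the given ball.

On $N'\setminus N$, interpolate between $\Theta'$ and $\Theta$ within the simplices of $L$, and let $\Phi$ be the projection to $\mathbb R^4$. It takes values in $\Lambda$, so it is isotropic. Put $\Phi=\Phi_0$ outside $N'$ and $\Phi=G\circ\Theta'$ on $N$.

The map $\Theta'$ sends each 4-simplex affinely onto a simplex of $K$. If that simplex has dimension at most two, then $\Phi^*\omega=0$ there. Otherwise the $L^p$ norm of $\Phi^*\omega$ is at most a constant, depending only on $\Theta'$, times $\|G^*\omega\|_{L^p}$. Choosing $G$ after $\Theta'$ gives (4). ∎

### A.4 Proof of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Take $\lambda=1$. For (a), fix $p<\infty$ and let $\mathcal A$ be the set of $(1,p)$-attainable maps. It contains all symplectic diffeomorphisms. It is closed under locally uniform limits and under conjugation by dilations.

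*Composition.* For smooth maps $\Phi,\Psi$ and a constant vector $c$,
$$(\Phi\circ(\Psi+c))^*\omega-\omega=(\Psi+c)^*(\Phi^*\omega-\omega)+(\Psi^*\omega-\omega).\tag{6}$$
Average the $p$-th power of the $L^p(B)$ norm of the first term over $|c|<\delta$. By Fubini's theorem, the average is at most $C(\Psi,B,\delta)\|\Phi^*\omega-\omega\|^p_{L^p(B')}$, where $B'$ is a ball containing the $\delta$-neighbourhood of $\Psi(B)$. Choosing $\Psi$ and $\delta$ first, then $\Phi$, then $c$, shows that $\mathcal A$ is closed under composition.

*Linear maps.* By Proposition 2 and scaling, the shears $z_i\mapsto z_i+tR\sin(z_j/R)$ of $\mathbb R^4$ are attainable for $i\ne j$. Letting $R\to\infty$ gives the elementary linear shears. An elementary shear of $\mathbb R^{2d}$ involves at most two conjugate pairs, so it is the product of such a map with an identity. Hence $SL(2d,\mathbb R)\subset\mathcal A$.

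*Nonlinear maps.* Conjugate the symplectic shear $y_1\mapsto y_1+g(x_1)$ by $SL(2d,\mathbb R)$. This shows that $\mathcal A$ contains every map $z\mapsto z+g(\ell(z))b$, where $\ell$ is linear and $\ell(b)=0$.

By Andersén's lemma [18], every divergence-free polynomial vector field is a finite sum of fields $g(\ell(z))b$ of this kind. The lemma is stated over $\mathbb C$. The real case follows because real pairs are Zariski dense in the quadric $\ell(b)=0$.

Now let $\det DF\equiv1$. After composing with an affine map, assume $F(0)=0$ and $DF(0)=I$. Then $F(tz)/t$ is a volume-preserving isotopy from the identity to $F$. Approximate its generator, in $C^1$ on a large ball, by divergence-free polynomial fields that are piecewise constant in time. This can be done by approximating a primitive of the associated closed $(2d-1)$-form. The Lie–Trotter formula then approximates $F$ on any given ball by compositions of the shears above. This proves (a).

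*Necessity.* Suppose $\Phi_k\to F$ uniformly on $B$ and $\Phi_k^*\omega\to\omega$ in $L^d(B)$. Taking the $d$-th exterior power gives $\det D\Phi_k\to1$ in $L^1(B)$. Let $\eta$ be continuous with compact support in $F(\operatorname{int}B)$. For large $k$, the degree formula gives
$$\int_B\eta(\Phi_k)\det D\Phi_k=\int_B\eta(F)\det DF .$$
The left side tends to $\int_B\eta(F)$. Thus $\det DF\equiv1$, which proves (b).

If the structure error tends to zero uniformly, then $\det D\Phi_k>0$ for large $k$. By degree, $\Phi_k$ is then an embedding on any fixed smaller ball. An embedding that is a uniform limit of embeddings with uniformly vanishing structure error is symplectic [7, Corollary 1.3]. This proves (c). ∎

**Proof of Corollary 1.** We have $\det D\phi^t=e^{d\gamma t}$. Apply Theorem 1(a) at the nodes of a fine partition of $[0,T]$, and hold each approximant constant until the next node. Join consecutive approximants by smooth convex interpolation on very short intervals. There the structure error is bounded independently of the lengths of the intervals, so their contribution is negligible. Finally, tanh networks with one hidden layer are dense in $C^1$ on compact sets [19]. ∎

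### A.5 Proof of Theorem 2

Take $\lambda=1$ and put $k=2d-1$. By Theorem 1 and composition, it suffices to attain one linear map of determinant $1+\kappa$ for each small $\kappa>0$. By scaling, we may work on the unit ball $B$. Write its points as $(\xi,\eta)\in\mathbb R^k\times\mathbb R$.

Divide $\mathbb R^k$ into cubes of side $\delta$, and let $\rho$ be the distance from $\xi$ to the centre of its cube. Let $c<\delta/4$ be the radius of a $k$-ball of volume $\kappa\delta^k$. Choose smooth monotone functions as follows:

- $b=1$ on $[0,1]$ and $b=0$ on $[2,\infty)$;
- $w=0$ on $(-\infty,2]$ and $w=1$ on $[3,\infty)$;
- $j(t)=t$ near $0$ and $j=1$ on $[1,\infty)$.

For small $r$, define $g$ by the substitutions
$$\tilde\eta=\eta+4b(\rho/r),\qquad \tilde\rho^{\,k}=\rho^k+\big(c\,w(\tilde\eta)\,j(\rho/r)\big)^k,$$
keeping the angular variables fixed.

This is a smooth embedding of a neighbourhood of $B$. It is the identity for $\rho\ge2r$, and its Lipschitz constant is $O(1/r)$. Hence, for fixed $\delta$,
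$$\|g^*\omega-\omega\|_{L^p(B)}^p=O(r^{k-2p})\to0 .$$

Where $j'(\rho/r)\ne0$ we have $w(\tilde\eta)=1$ on $B$. So $\det Dg$ is a positive periodic function of $\xi$ alone, with mean $1+\kappa$. Let $A$ be the triangular (Knothe) diffeomorphism of $\mathbb R^k$ with this Jacobian that sends each cube onto its dilate by $(1+\kappa)^{1/k}$. Then $F_\delta(\xi,\eta)=(A(\xi),\eta)$ is within $O(\delta)$ of a fixed linear map of determinant $1+\kappa$.

The map $F_\delta\circ g^{-1}$ is a volume-preserving embedding of the smooth closed ball $g(B)$. By the disc theorem and Moser's theorem [20], it extends to a volume-preserving diffeomorphism of $\mathbb R^{2d}$. This extension is attainable by Theorem 1(a). Applying (6) with $\Psi=g$ approximates $F_\delta$ on $B$ with a small structure error. Choosing $\delta$ small and then $r$ small proves the first assertion. The statement about flows follows as in Corollary 1. ∎
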